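# Deep Linear Networks with Gaussian Stochastic Aggregation Collapse to Rank One for Every Choice of Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic aggregation (STAG) multiplies the messages of a graph neural network by noise, partly to counter over-smoothing. We prove a limit on this remedy that holds for every graph and every choice of weights. Consider a linear network of depth $L$ in which each of the $N$ scalar messages per layer receives independent $\mathcal N(1,\sigma^2)$ noise, with $0<\sigma\le1$. The top two singular values of the realized network satisfy
$$\Pr(s_2>\varepsilon s_1)=O\Big(\log(8N/\varepsilon)\sqrt{N/(\sigma^2L)}\Big).$$
For $\varepsilon\le1/N$, this is tight up to a constant factor. The theorem extends to learned means and variances, and a weaker bound holds for uniform noise. As a consequence, we obtain an inverse-polynomial gap between the top two Lyapunov exponents of single-channel Gaussian aggregation on every connected graph.

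## 1. Introduction: Stochastic Aggregation and How Deep It Can Go

A deep graph neural network (GNN) *over-smooths* when its node representations stop reflecting the input features. Wang and Karaletsos (2021) proposed STAG as a remedy: every message is reweighted by Gaussian or uniform noise, whose parameters may be learned. Their Theorem 2 states that noise whose mean has modulus at least one does not lower the expected Dirichlet energy after an aggregation step.

One would like to improve this to a guarantee that a deep STAG network keeps its inputs apart. Energy cannot certify this, because a representation can be rough and still be the same, up to a scalar, for all inputs. The singular values of the network do detect this failure. When $s_2\ll s_1$, the network reads a single number from its input and uses it to scale a pattern that does not depend on the input.

Without noise, identity weights on two channels keep $s_1=s_2$ at every depth. With noise, one might hope that trained weights could do nearly as well by spreading the signal redundantly over edges and channels. We determine how long a linear network can succeed. Our contributions are as follows:

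- We prove that linear networks with independent Gaussian noise on all messages become numerically rank one at a depth nearly linear in the number of messages per layer (Theorem 1). The weights may be signed, singular, unbounded, and different in each layer.
- We construct weights that match the bound for $\varepsilon\le 1/N$ on a one-node graph. The same weights match its depth scale on every connected regular graph, for polynomially small $\varepsilon$, as the width grows (Theorem 2).
- We deduce an explicit Lyapunov gap for products of Gaussian matrices supported on any connected graph with self-loops (Theorem 3).

## 2. Preliminaries

### 2.1 Graph

Graphs are finite and undirected, with $n$ nodes and a self-loop at every node. We write $m$ for the number of ordered adjacent pairs $(v,u)$, including loops. The largest neighborhood has size $\Delta$, counting the node itself, and the diameter is $D$.

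An aggregator is a matrix $P$ supported on adjacent pairs. For SUM, MEAN, and the symmetric normalization of graph convolutional networks (GCNs), its entries on these pairs lie in $[1/\Delta,1]$.

### 2.2 Linear STAG Networks

A *linear STAG network* with $C$ channels maps $X\in\mathbb R^{n\times C}$ to $H^{(L)}$, where $H^{(0)}=XW^{(0)}$ and
$$H^{(l)}_{v,c'}=\sum_{c=1}^C W^{(l)}_{c,c'}\sum_{u\sim v}P_{vu}\,z^{(l)}_{v,u,c}\,H^{(l-1)}_{u,c}.\tag{1}$$
The weights $W^{(l)}$ are fixed, and all noise variables are independent. Each layer has $N=mC$ messages.

Numbering layers from the output, the map $X\mapsto H^{(L)}$ has the form
$$T=A_0Z_1A_1Z_2\cdots Z_LA_L,\qquad Z_l=\operatorname{diag}(z_{l,1},\dots,z_{l,N_l}),\quad N_l\le N.\tag{2}$$
Here the $A_l$ are deterministic real matrices of compatible sizes, and the $z_{l,j}$ are independent. Our upper bounds hold for every product (2), so they also cover deep linear networks with Gaussian dropout. We write $s_1(T)\ge s_2(T)\ge\cdots$ for the singular values, padded with zeros. Logarithms are natural.

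### 2.3 Noise

**Definition 1.** A real random variable $z$ is *regular* if it has a bounded $C^1$ density $p$ on $\mathbb R$, a finite third moment, and
$$\iota(z):=\mathbb E\,\omega(z)^2<\infty,\qquad\text{where }\ \omega(z):=-1-zp'(z)/p(z).$$

The number $\iota(z)$ is the Fisher information for a change of scale. Every nondegenerate Gaussian is regular, and $\mathcal N(\mu,\sigma^2)$ has $\iota=2+\mu^2/\sigma^2$.

## 3. Related Work

### 3.1 Noise and Over-Smoothing

Oono and Suzuki (2020) and Cai and Wang (2020) quantify over-smoothing under norm conditions on the weights. Roth and Liebig (2023) identify rank collapse of the feature matrix as its cause. We study the rank of the map from inputs to outputs.

Haghir Chehreghani (2026) shows that additive Gaussian noise keeps the stationary Dirichlet energy of a contractive recurrent GNN positive. Energy bounds of this kind, including that of Wang and Karaletsos, are compatible with our results, since the one surviving pattern need not be smooth.

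### 3.2 Products of Random Matrices

Singular values are known to separate when the *weights* are random (Newman, 1986; Hanin and Paouris, 2021; Haas et al., 2026). For general i.i.d. products, Guivarc'h and Raugi (1985) give qualitative criteria for a Lyapunov gap. Drogin (2026) obtains gaps that are effective in the dimension for certain symplectic transfer matrices, using smoothness of the law of their products.

The closest results perturb an arbitrary bounded sequence of matrices by additive noise. Atnip et al. (2023) prove that gaps appear. Bednarski, DeWitt and Quas (2025) obtain the optimal dependence on the noise amplitude for all consecutive gaps. Both works need noise with a density on the whole matrix space, which STAG does not supply.

We treat only the first gap, but we need only diagonal noise, with no bound on the matrices and no irreducibility assumption. We also determine the dependence on the dimension. We know of no earlier quantitative result in this generality.

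## 4. STAG Collapses to Rank One

**Theorem 1.** *Let $T$ be any product (2) with regular noise variables. Put*
$$I_l=\sum_j\iota(z_{l,j}),\qquad S=\sum_{l=1}^L\frac1{I_l}.$$
*Then, for every $\varepsilon\in(0,1)$,*
$$\Pr\big(s_2(T)>\varepsilon s_1(T)\big)\le\frac{14\log(8N/\varepsilon)}{\sqrt S}.$$

All proofs are in Section 8. For $\mathcal N(1,\sigma^2)$ noise, the theorem gives $s_2\le\varepsilon s_1$ with probability at least $1-\delta$ once
$$L\ge196\,\delta^{-2}(2+\sigma^{-2})\,N\log^2(8N/\varepsilon).$$
The choice $\varepsilon=1/N$ is natural. Since $T$ has rank at most $N$, a single direction then carries all but a $1/N$ fraction of $\|T\|_F^2$.

The noise variables need not be identically distributed. The theorem therefore covers the variational versions of linear STAG, once their means and variances are fixed. Learning these parameters can prevent collapse only by sending some signal-to-noise ratio $\mu^2/\sigma^2$ to infinity with the depth.

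Uniform noise is not regular, but it contains a regular component.

**Corollary 1.** *If all noise variables in (2) are $\operatorname{Uniform}(a,b)$, and $\beta=\max(|a|,|b|)/(b-a)$, then for every $\varepsilon\in(0,1)$,*
$$\Pr\big(s_2(T)>\varepsilon s_1(T)\big)\le\frac{176\,\beta N\log(8N/\varepsilon)}{\sqrt L}.$$

To prove Theorem 1, we feed the network a random input, project the output onto a random plane, and record the resulting angle. If $s_2$ is comparable to $s_1$, this angle remains spread out even when all the noise is known. An exact identity then forces functions of the angle to correlate with the noise in every layer. An orthogonality argument limits the number of layers with which one angle can correlate.

## 5. The Collapse Depth Is Tight

Let $C$ be even, and split the channels into two halves. Let $\Pi$ be the orthogonal projection that replaces each channel by the average over its half.

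**Theorem 2.** *Consider (1) with the MEAN aggregator, all weights equal to $\Pi$, and $\mathcal N(1,\sigma^2)$ noise, where $0<\sigma\le1$.*

*(a) On the one-node graph, where $N=C$, there is an absolute constant $c>0$ such that for all $L\ge1$ and $\varepsilon\in(0,1)$,*
$$\Pr\big(s_2(T)>\varepsilon s_1(T)\big)\ge c\min\Big\{1,\frac{\log(1/\varepsilon)}{\sqrt S}\Big\}.$$

*(b) Fix a connected regular graph, $\sigma$, and $a,t>0$. Put $\varepsilon=N^{-a}$ and $L=\lceil t\sigma^{-2}N\log^2(1/\varepsilon)\rceil$. Then, with $g\sim\mathcal N(0,1)$,*
$$\liminf_{C\to\infty}\Pr\big(s_2(T)>\varepsilon s_1(T)\big)\ge\Pr\Big(|g|<\frac1{2\sqrt t}\Big).$$

For $N\ge2$ and $\varepsilon\le1/N$, we have $\log(8N/\varepsilon)\le5\log(1/\varepsilon)$. In this range, part (a) shows that Theorem 1 has the correct joint dependence on $N$, $L$, $\sigma$, and $\varepsilon$. Part (b) shows that the number of edges times the number of channels is the correct measure of size on regular graphs.

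## 6. Connectivity Makes the Collapse Exponential

In Theorem 2 the two halves never communicate, and their log-ratio grows only like $\sqrt L$. When all coordinates are connected through noisy entries, $\log(s_1/s_2)$ grows linearly.

**Theorem 3.** *Fix a connected graph with $n\ge2$. Let $M_1,M_2,\dots$ be independent $n\times n$ matrices with independent Gaussian entries on adjacent pairs and zeros elsewhere. Suppose each Gaussian entry has standard deviation in $[1/B,1]$ and satisfies $2+\mathrm{mean}^2/\mathrm{variance}\le\iota$. Put $K=3D\log(\iota B\Delta)$. Then*
$$\mathbb E\log\frac{s_1(M_1\cdots M_L)}{s_2(M_1\cdots M_L)}\ge\frac{L}{40000\,\iota mK}-K.$$
*If the $M_l$ are identically distributed, their top two Lyapunov exponents satisfy*
$$\lambda_1-\lambda_2\ge\frac1{40000\,\iota mK}.$$

For single-channel SUM, MEAN, or GCN aggregation with $\mathcal N(\mu,\sigma^2)$ noise, divide each layer by $\sigma$ and take $B=\Delta$. This gives
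$$\lambda_1-\lambda_2\ge\frac{c}{mD\log\Delta}\ge\frac{c}{n^3\log n},$$
where $c>0$ depends only on $\mu/\sigma$. The entries take both signs, so contraction arguments for positive matrices do not apply here.

## 7. Discussion

Our results concern the network obtained from one draw of the noise, which is the network seen in a single-sample training step. They do not concern its average over the noise. The collapse depth is a ceiling over all weights, and particular networks may collapse much earlier.

The structural assumptions cannot simply be dropped:

- A noise-free path lets the weights bypass the noise.
- Noise shared across channels leaves $s_1=s_2$ under identity weights.
- Random signs preserve an isometry on the one-node graph, so some condition on the noise law is necessary.
- With nonlinear messages $e^x$ and updates $\log|\cdot|$, a one-node network turns the noise into translations, and its Jacobian is the identity.

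We have not settled whether the factor $\log^2N$ in the depth is needed for constant $\varepsilon$. We also leave open the optimal bounds for uniform and Bernoulli noise, the sharpness of Theorem 3, and the gaps $s_k/s_{k+1}$ for $k\ge2$.

# Supplementary Material

## 8. Theorems and Proofs

Several ingredients adapt known ideas. The analytic cutoff in Lemma 1 is modeled on the classical Herglotz-function proof of Kolmogorov's weak-type inequality. Equation (4) is Stein's integration by parts. Hilbert-space martingales were used for diffusive lower bounds by Lee and Peres (2013). The proof of Theorem 3 follows the gluing strategy of Atnip et al. (2023), and deriving exponential decay from fluctuations is in the spirit of Schenker (2009).

### 8.1 Test Functions on the Circle

Fix $\eta>0$ and an integer $Q\ge N/\eta$, and put $\Lambda=2+\log Q$. Write $\langle f\rangle$ for the average of $f$ over $\mathbb R/2\pi\mathbb Z$. For smooth real $f$ with $\langle f\rangle=0$, define the Hilbert norm
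$$\|f\|_*^2=\sum_{r\ge1}\max(r,r^2/Q)\,|\hat f(r)|^2.$$
Since $\sum_{r\le Q}1/r+\sum_{r>Q}Q/r^2\le\Lambda$, Cauchy–Schwarz gives
$$\sup|f|\le2\sqrt\Lambda\,\|f\|_*.\tag{3}$$

**Lemma 1.** *Let $\theta_1,\dots,\theta_k$ be angles, possibly repeated, with $1\le k\le N$. Define*
$$c_j(\theta)=\cot\frac{\theta_j-\theta}2,\qquad q=\eta\sum_jc_j,\qquad\psi=\frac1{1+q^2}.$$
*Then $\psi$ extends smoothly with $\psi(\theta_j)=0$, and $\langle1-\psi\rangle\le\eta N$. Moreover, there are smooth periodic functions $f_j$ of mean zero with*
$$f_j'=\psi c_j,\qquad\|f_j\|_*^2\le\tfrac54\Lambda.$$

*Proof.* On the unit disc, put
$$F_j(\zeta)=\frac{e^{i\theta_j}+\zeta}{e^{i\theta_j}-\zeta}=1+2\sum_{r\ge1}e^{-ir\theta_j}\zeta^r,\qquad G=\frac1{1+\eta\sum_jF_j}.$$
Since $\operatorname{Re}F_j\ge0$, we have $|G|\le1$ on the closed disc. At each $e^{i\theta_j}$, the denominator has a simple pole, so $G$ has a simple zero. Hence $G$ and all the $GF_j$ are analytic near the closed disc.

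On the circle, $F_j=-ic_j$, and therefore
$$\operatorname{Re}G=\psi,\qquad\operatorname{Im}(GF_j)=-\psi c_j.$$
The mean value property gives $\langle\psi\rangle=G(0)=1/(1+\eta k)\ge1-\eta N$.

Write $GF_j=\sum_{r\ge0}b_r\zeta^r$. As $b_0$ is real, $\psi c_j$ has mean zero. It thus has a periodic primitive $f_j$ of mean zero, and $|\hat f_j(r)|=|b_r|/(2r)$ for $r\ge1$.

*Low frequencies.* The coefficients $b_0,\dots,b_R$ do not change if $F_j$ is replaced by its Taylor polynomial of degree $R$. By Parseval and $|G|\le1$,
$$\sum_{r=1}^R|b_r|^2\le1+4R\le5R.$$
Summation by parts gives $\sum_{r=1}^Q|b_r|^2/r\le5(1+\log Q)$.

*High frequencies.* Away from the poles,
$$q'=\frac\eta2\sum_{j'}(1+c_{j'}^2)\ge\frac\eta2c_j^2.$$
Between consecutive poles, $\arctan q$ increases by $\pi$, so $\langle\psi q'\rangle\le N/2$. Consequently,
$$\sum_{r\ge1}|b_r|^2=2\langle\psi^2c_j^2\rangle\le\frac4\eta\langle\psi q'\rangle\le2Q.$$

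Combining the two estimates gives
$$\|f_j\|_*^2=\frac14\sum_{r\ge1}|b_r|^2\max(1/r,1/Q)\le\frac{5(1+\log Q)+2}4\le\frac54\Lambda.\qquad\square$$

### 8.2 An Identity for One Layer

Let $z$ be regular. The function $(zp)'=-\omega p$ is integrable, so $zp(z)$ has limits at $\pm\infty$. These limits vanish because $p$ is integrable. Thus, for bounded $C^1$ functions $\varphi$ with $\mathbb E|z\varphi'(z)|<\infty$,
$$\mathbb E[z\varphi'(z)]=\mathbb E[\omega(z)\varphi(z)].\tag{4}$$
In particular, $\mathbb E\,\omega(z)=0$.

**Lemma 2.** *In the setting of Lemma 1, let $v_j\in\mathbb R e^{i\theta_j/2}$ be complex numbers, not all zero. Let $z_1,\dots,z_k$ be independent and regular, with associated functions $\omega_j$. Put $V=\sum_jz_jv_j$ and $\Theta=2\arg V$. Then*
$$2\,\mathbb E\,\psi(\Theta)=\sum_j\mathbb E\big[\omega_j(z_j)f_j(\Theta)\big].$$

*Proof.* Suppose first that all the $v_j$ lie on one real line through the origin. Then $\Theta$ is almost surely constant and equal to some $\theta_j$. Both sides vanish.

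Otherwise $V$ has a bounded density in the plane, so $\mathbb E|V|^{-3/2}<\infty$. By Hölder's inequality, $|z_j|/|V|$ is integrable.

We have $\partial\Theta/\partial z_j=2\operatorname{Im}(v_j/V)$. Also, $v_j/V$ is a real multiple of $e^{i(\theta_j-\Theta)/2}$. Hence
$$\frac{\partial}{\partial z_j}f_j(\Theta)=2\psi(\Theta)c_j(\Theta)\operatorname{Im}\frac{v_j}V=2\psi(\Theta)\operatorname{Re}\frac{v_j}V.$$
The outer expressions also agree at $\Theta=\theta_j$, where both vanish. Since $\sum_jz_jv_j/V=1$, it follows that
$$\sum_jz_j\frac{\partial}{\partial z_j}f_j(\Theta)=2\psi(\Theta).$$

For almost every value of the other variables, the map $z_j\mapsto V$ avoids the origin. Then $z_j\mapsto f_j(\Theta)$ is smooth and bounded. Take expectations and apply (4) to each term. $\square$

### 8.3 Proof of Theorem 1

Let $p_*=\Pr(s_2(T)>\varepsilon s_1(T))$. The entries of $T$ are polynomials in the noise. If they all vanish identically, then $p_*=0$. We may therefore assume that $T\ne0$ almost surely.

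Choose $\eta=\varepsilon/(64N^2)$ and $Q=\lceil N/\eta\rceil$. Then
$$\Lambda\le2+\log(65N^3/\varepsilon)\le3\log(8N/\varepsilon).$$
Let $a,b,g$ be independent standard Gaussian vectors, independent of $T$. Define
$$V=(a+ib)^\top Tg,\qquad\Theta=2\arg V.$$
Almost surely $V\ne0$.

**Step 1: apply the identity in each layer.** For layer $l$, put
$$h_l^\top=(a+ib)^\top A_0Z_1\cdots Z_{l-1}A_{l-1},\qquad u_l=A_lZ_{l+1}\cdots Z_LA_Lg.$$
Then $V=\sum_jz_{l,j}u_{l,j}h_{l,j}$, and the vector $u_l$ is real.

Apply Lemma 1 to the angles $\theta_{l,j}=2\arg h_{l,j}$, taking angle zero when $h_{l,j}=0$. Call the resulting functions $\psi_l$ and $f_{l,j}$. These functions depend only on $a,b,Z_1,\dots,Z_{l-1}$.

Abbreviate $\omega_{l,j}=\omega_{l,j}(z_{l,j})$. Conditioning on everything except $Z_l$ and applying Lemma 2 gives
$$2\,\mathbb E\,\psi_l(\Theta)=\sum_j\mathbb E[\omega_{l,j}f_{l,j}(\Theta)].\tag{5}$$
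All terms are integrable, because the $f_{l,j}$ are uniformly bounded by (3).

**Step 2: sum over layers.** Define the random function
$$\Phi=\sum_l\frac1{I_l}\sum_j\omega_{l,j}f_{l,j}.$$
Order the pairs $(l,j)$ lexicographically. Each $\omega_{l,j}$ is centered and independent of the collection consisting of $f_{l,j}$ and all earlier summands. The cross terms therefore vanish in expectation, and
$$\mathbb E\|\Phi\|_*^2=\sum_l\frac1{I_l^2}\sum_j\iota(z_{l,j})\,\mathbb E\|f_{l,j}\|_*^2\le\frac54\Lambda S.$$
Together with (5) and (3), this yields
$$2\sum_l\frac{\mathbb E\,\psi_l(\Theta)}{I_l}=\mathbb E\,\Phi(\Theta)\le\mathbb E\sup|\Phi|\le\sqrt5\,\Lambda\sqrt S.\tag{6}$$

**Step 3: bound each term from below.** Condition on noise for which $s_2>\varepsilon s_1$. Let $r\le N$ be the rank of $T$. The two-row matrix $Y=[a\ \ b]^\top T$ has the same singular values as $\Gamma\operatorname{diag}(s_1,\dots,s_r)$, where $\Gamma$ is a standard Gaussian $2\times r$ matrix.

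Let $\Gamma_2$ consist of the first two columns of $\Gamma$. By Cauchy–Binet, $s_1(Y)s_2(Y)\ge s_1s_2|\det\Gamma_2|$. Hence
$$\kappa:=\frac{s_1(Y)}{s_2(Y)}\le\frac{\|\Gamma\|_F^2}{\varepsilon|\det\Gamma_2|}.$$
Markov's inequality gives $\Pr(\|\Gamma\|_F^2>8N)\le1/4$. The determinant has characteristic function $1/(1+t^2)$ and thus density $e^{-|x|}/2$. So $\Pr(|\det\Gamma_2|<1/4)\le1/4$. It follows that $\kappa\le32N/\varepsilon$ with conditional probability at least $1/2$.

Now condition also on such a pair $a,b$. This fixes every $\psi_l$. In principal coordinates, the angle $\alpha$ of the planar Gaussian $Yg$ has density
$$\frac{\kappa}{\cos^2\alpha+\kappa^2\sin^2\alpha}\le\kappa$$
relative to the uniform probability measure. The same bound holds for $\Theta$. By Lemma 1,
$$\mathbb E_g[1-\psi_l(\Theta)]\le\kappa\eta N\le\tfrac12.$$
As $\psi_l\ge0$, we conclude that $\mathbb E\,\psi_l(\Theta)\ge p_*/4$ for every $l$.

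Substituting in (6) gives
$$p_*\le\frac{2\sqrt5\,\Lambda}{\sqrt S}\le\frac{14\log(8N/\varepsilon)}{\sqrt S}.\qquad\square$$

### 8.4 Proof of Corollary 1

Put $\delta=1/(2N)$. Define $\chi$ to be $\sin^2(\pi x/(2\delta))$ on $[0,\delta]$, one on $[\delta,1-\delta]$, symmetric about $1/2$, and zero outside $[0,1]$. Then
$$\int\chi=1-\delta,\qquad\int\frac{(\chi')^2}{\chi}=\frac{\pi^2}\delta.$$
Let $p$ be the density $\chi/(1-\delta)$, transported affinely to $[a,b]$. It is regular, with
$$\iota=\mathbb E(zp'/p)^2-1\le\frac{\beta^2\pi^2}{\delta(1-\delta)}\le4\pi^2\beta^2N.$$

Because $\chi\le1$, each uniform variable can be drawn from $p$ with probability $1-\delta$, and from a residual law otherwise. Call a layer *good* if all its variables are drawn from $p$. Layers are independently good with probability at least $1/2$. The number $L'$ of good layers thus dominates a $\operatorname{Binomial}(L,1/2)$ variable, so $\mathbb E[1/(L'+1)]\le2/L$.

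Condition on which layers are good and on the values in the other layers. Absorb those other layers into the deterministic matrices. With $b_*=28\pi\beta N\log(8N/\varepsilon)\ge1$, Theorem 1 bounds the conditional probability by
$$\min\{1,b_*/\sqrt{L'}\}\le b_*\sqrt{2/(L'+1)}.$$
By Jensen's inequality, its expectation is at most $2b_*/\sqrt L$. Finally, $56\pi<176$. $\square$

### 8.5 Proof of Theorem 2

After each application of $\Pi$, the channels within each half agree. In orthonormal coordinates, therefore,
$$T=T'\oplus T''\oplus0.$$
Here $T'$ and $T''$ are independent copies of $M_L\cdots M_1$, where $(M_l)_{vu}=P_{vu}\bar z_{l,v,u}$. The averaged variables $\bar z$ are independent $\mathcal N(1,\tau^2)$, with $\tau^2=2\sigma^2/C\le1$. In particular,
$$\big|\log\|T'\|-\log\|T''\|\big|<\log(1/\varepsilon)\quad\Longrightarrow\quad s_2(T)>\varepsilon s_1(T).\tag{7}$$

**(a)** Now $U=\log\|T'\|$ is a sum of $L$ independent copies of $\log|1+\tau g|$. Each has second moment $O(\tau^2)$. Indeed, on $|\tau g|\le1/2$ its modulus is at most $2\tau|g|$. On the complement, use Cauchy–Schwarz, the Gaussian tail, and the uniform bound on $\mathbb E\log^4|1+\tau g|$ for $\tau\le1$.

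Since $S\ge L\sigma^2/(3N)$, we get $\operatorname{Var}U=O(S)$. By Chebyshev's inequality, $U$ lies in an interval of length $O(\sqrt S)$ with probability at least $3/4$. Divide this interval into
$$k=O\big(1+\sqrt S/\log(1/\varepsilon)\big)$$
pieces, each shorter than $\log(1/\varepsilon)$. By Cauchy–Schwarz, two independent copies of $U$ fall in the same piece with probability at least $(3/4)^2/k$. Apply (7).

**(b)** Implicit constants may now depend on the graph, $\sigma$, $a$, and $t$. Thus $L=O(C\log^2C)$. Put $\delta=C^{-2/5}$ and $\nu=\tau^2/m=2\sigma^2/N$.

By a union bound, with probability $1-o(1)$ every $\bar z$ is within $\delta$ of one. On this event $\mathcal A$, all $M_l$ are nonnegative and $\|M_l-P\|\le\delta$.

Normalize the Euclidean norm so that $\|\mathbf1\|=1$. Almost surely we can write
$$M_l\cdots M_1\mathbf1=y_l(\mathbf1+e_l),\qquad e_l\perp\mathbf1,\qquad y_l=(1+\xi_l)y_{l-1},$$
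with $y_0=1$ and $e_0=0$. The matrix $P$ is symmetric and stochastic. Connectivity and the loops imply that it has norm $\rho<1$ on $\mathbf1^\perp$. On $\mathcal A$,
$$|\xi_l|\le\delta(1+\|e_{l-1}\|),\qquad|1+\xi_l|\,\|e_l\|\le\rho\|e_{l-1}\|+\delta(1+\|e_{l-1}\|).$$
For large $C$, induction gives $\|e_l\|=O(\delta)$ and $|\xi_l|=O(\delta)$, uniformly in $l$.

Given the preceding layers, and without conditioning on $\mathcal A$, the variable
$$\xi_l=\frac1m\sum_{(v,u):\,u\sim v}(\bar z_{l,v,u}-1)(1+e_{l-1}(u))$$
is a centered Gaussian of variance $\nu(1+\|e_{l-1}\|^2)$. Its standardized versions $g_l$ are therefore independent standard Gaussians. On $\mathcal A$,
$$\log(1+\xi_l)=\sqrt\nu\,g_l-\tfrac12\nu g_l^2+O\big(\delta^2\sqrt\nu\,|g_l|+\delta\nu g_l^2\big).$$
The quantities $L\delta^2\sqrt\nu$, $L\delta\nu$, and $L\nu^2$ all tend to zero. Summing gives
$$\log|y_L|=\sqrt\nu\sum_lg_l-\tfrac12L\nu+o_{\Pr}(1).$$

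On $\mathcal A$, nonnegativity gives $y_L\le\|T'\|\le ny_L$. The same analysis applies independently to $T''$. Since $2L\nu\sim4t\log^2(1/\varepsilon)\to\infty$,
$$\frac{\log\|T'\|-\log\|T''\|}{\log(1/\varepsilon)}\ \longrightarrow\ \mathcal N(0,4t)$$
in distribution. Apply (7). $\square$

### 8.6 Proof of Theorem 3

We use the following elementary fact. If $w\sim\mathcal N(\mu,s^2)$, then $|w|$ stochastically dominates $s|g|$ for a standard Gaussian $g$. Hence
$$\mathbb E\log|w|\ge\log s-1.\tag{8}$$
Applying (8) successively to the diagonal entries shows that $\mathbb E\log|\det M_l|>-\infty$. Thus all products are almost surely invertible, and their log singular values are integrable.

Put
$$\Psi(X)=\log\frac{s_1(X)}{s_2(X)}=2\log\|X\|-\log\|{\wedge^2}X\|.$$

**Step 1: the cost of joining two blocks.** Fix invertible matrices $X,Y$. Let $x$ be a top right singular vector of $X$, and $y$ a top left singular vector of $Y$, both of unit length. For every $R$,
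$$\|XRY\|\ge\|X\|\,\|Y\|\,|x^\top Ry|,\qquad\|{\wedge^2}(XRY)\|\le\|{\wedge^2}X\|\,\|R\|^2\,\|{\wedge^2}Y\|.$$
For invertible $R$, it follows that
$$\Psi(XRY)\ge\Psi(X)+\Psi(Y)-2\log\frac{\|R\|}{|x^\top Ry|}.$$

Let $R$ be a product of $D$ consecutive layers, relabeled $M_1\cdots M_D$. Each entry of a layer has expected modulus at most $\sqrt\iota$. Bounding $\|R\|$ by the sum of the moduli of its entries gives
$$\mathbb E\log\|R\|\le\log n+D\log(\Delta\sqrt\iota).$$

Choose nodes $v_0,v_D$ with $|x_{v_0}|,|y_{v_D}|\ge n^{-1/2}$. Join them by a walk $v_0,\dots,v_D$, using loops if necessary. Put $y^{(k)}=M_{k+1}\cdots M_Dy$.

Given $y^{(1)}$, the variable $x^\top Ry$ is Gaussian with standard deviation at least $|x_{v_0}y^{(1)}_{v_1}|/B$. Similarly, given $y^{(k+1)}$, the variable $y^{(k)}_{v_k}$ is Gaussian with standard deviation at least $|y^{(k+1)}_{v_{k+1}}|/B$. Using (8) $D$ times gives
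$$\mathbb E\log|x^\top Ry|\ge-\log n-D\log(eB).$$

Since $n\le\Delta^D$ and $\iota\ge2$,
$$\mathbb E\log\frac{\|R\|}{|x^\top Ry|}\le D\log(eB\Delta^3\sqrt\iota)\le K.$$
We conclude that
$$\mathbb E_R\Psi(XRY)\ge\Psi(X)+\Psi(Y)-2K.\tag{9}$$

**Step 2: the gain within a block.** A product $Y$ of $\ell$ layers has the form (2), with the Gaussian entries as noise variables. Here $N=m$ and $S\ge\ell/(\iota m)$. Also $\log(8m)\le K$, because $m\le\Delta^{2D}$.

Take $\ell=\lceil196^2\iota mK^2\rceil$. Theorem 1 with $\varepsilon=e^{-6K}$ gives
$$\Pr(\Psi(Y)<6K)\le98K\sqrt{\iota m/\ell}\le\tfrac12.$$
As $\Psi\ge0$, we obtain $\mathbb E\Psi(Y)\ge3K$.

**Step 3: iterate.** By (9) and independence, appending $D+\ell$ layers increases $\mathbb E\Psi$ by at least $K$. Start from the first $L\bmod(D+\ell)$ layers, for which $\Psi\ge0$. Since $D+\ell\le40000\,\iota mK^2$,
$$\mathbb E\Psi(M_1\cdots M_L)\ge K\Big\lfloor\frac L{D+\ell}\Big\rfloor\ge\frac L{40000\,\iota mK}-K.$$

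For i.i.d. layers, the Furstenberg–Kesten theorem, applied to the matrices and their second exterior powers, gives
$$\lambda_1-\lambda_2=\lim_{L\to\infty}\frac1L\,\mathbb E\Psi(M_1\cdots M_L).$$
This proves the last assertion. $\square$
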